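# Multiple-policy Evaluation via Boosted Replay: Minimax Rates at Every Accuracy and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to estimate the values of $K$ given policies to accuracy $\epsilon$ with probability at least $1-\delta$. Returns lie in $[0,1]$ and the environment consists of $L$ unknown distributions, so $L$ is about $SA$ in a time-homogeneous MDP and $SAH$ in a time-inhomogeneous one. Our algorithm, AUGUR, runs a mixture of the target policies, replays every policy on the recorded transitions, and doubles the weight of each policy whose replay fails. It uses $O(\min\{K,L\log\log L\}\log(K/\delta)/\epsilon^2)$ episodes, with no lower-order term and no dependence on the length of an episode. This is optimal up to the factor $\log\log L$, which disappears in time-inhomogeneous MDPs. When the policies have overlap coefficient $C$, we show that the minimax rate is
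$$\tilde\Theta\left(\min\left\{\frac K{\epsilon^2},\ \frac C{\epsilon^2}+\frac{\sqrt{L\min\{K,L\}}}{\epsilon}\right\}\right).$$
The method also gives horizon-independent regret against any finite policy class, and a sample complexity for linear MDPs that is linear in the dimension.

## 1 Introduction

Policy evaluation asks for the expected return of a given policy. For one policy with returns in $[0,1]$, Monte Carlo estimation needs $O(\log(1/\delta)/\epsilon^2)$ episodes. This cost is the same for every horizon and state space, and for policies and returns that depend on the whole history.

With $K$ policies, running each one separately multiplies the cost by $K$. The goal of multiple-policy evaluation is to avoid this by sharing samples. Dann et al. (2023) share the transitions on which policies agree. The CAESAR algorithm of Chen, Pacchiano and Paschalidis (2025) coarsely estimates the visitation distributions, builds one sampling distribution that covers all of them, and reweights its samples.

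The leading term of CAESAR's bound is small when the policies overlap. However, its first phase costs $\tilde O(KSA/\epsilon)$ episodes, which exceeds the cost of separate Monte Carlo runs unless $\epsilon$ is very small. Its bound also carries extra powers of the horizon, and its authors leave lower bounds open. We ask how much sharing can save at a given accuracy, and whether it requires any payment for the horizon.

Our algorithm repeats two steps.

1. Collect episodes from a mixture of the target policies, and try to simulate every target policy from them. Abstain on the policies for which the data run out.
2. Double the mixture weight of every policy on which we abstained.

The first step only has to succeed for a random policy from the mixture. The second step turns this into a guarantee for all policies in $O(\log(K/\delta))$ rounds.

Our contributions are the following.

- **Worst-case rate.** Any $K$ policies can be evaluated at essentially the Monte Carlo cost of $L$ of them (Theorem 4.10). The policies may be history-dependent, the horizon may be unbounded, and only target policies are executed. For time-inhomogeneous MDPs the bound is optimal up to a universal constant.
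- **Rate under overlap.** We prove upper and lower bounds that match up to logarithms, including the terms of order $1/\epsilon$ (Theorems 4.11 and 4.12). They reveal an intermediate regime with cost $\sqrt{KL}/\epsilon$, and show that overlap stops helping at $L\approx K/\epsilon^2$.
- **Extensions.** We obtain a horizon-independent regret bound against any $K$ policies (Corollary 5.1). For linear MDPs we obtain the optimal dependence on the dimension, $K$, $\epsilon$ and $\delta$ (Theorem 5.2).

## 2 Related Work

The closest works are Dann et al. (2023) and Chen et al. (2025). We take the idea of a cheap coarse estimation phase from the latter, and compare the bounds in Section 5.1. Russo and Pacchiano (2025) study a discounted version in the limit $\delta\to0$. Dragazis et al. (2026) treat linear contextual bandits and propose linear MDPs as a next step. Yabe et al. (2018) compare many interventions in a causal network, which is a special case of our model.

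Assembling trajectories from recorded transitions goes back at least to Fonteneau et al. (2013). Wang et al. (2020) use it to evaluate a finite policy class in a time-homogeneous MDP, at a cost of order $(SA)^3\epsilon^{-3}\log^2H\log K$ up to further logarithms. Theorem 4.10 reduces this to $SA\log\log(SA)\,\epsilon^{-2}\log K$. Bounds with no horizon dependence are known for learning an optimal policy in a tabular MDP with additive rewards (Zhang et al., 2022; Zhou et al., 2026). They do not address prescribed policies with general returns.

Doubling the weights of failures is the method of Clarkson (1995), and Kane et al. (2017) boost learners that may abstain. In reinforcement learning, the closest use of reweighting is by Chen and Zhang (2026). They combine multiplicative weights over reward functions with fresh evaluation samples, to learn an optimal policy for each reward in a time-inhomogeneous MDP. The estimator in Section 4.3 is in the spirit of multilevel Monte Carlo (Giles, 2008).

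Comparing many policies is known to be hard in very large state spaces, even under structural assumptions (Sekhari et al., 2021; Jia et al., 2023). Our lower bound locates the size at which this hardness begins for evaluation under overlap.

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $O,\Omega,\Theta$ hide universal constants. A tilde also hides powers of logarithms of $K,L,1/\epsilon$ and $1/\delta$.

**Reinforcement learning framework.** The environment consists of $L$ *mechanisms*. Mechanism $x\in[L]$ is an unknown distribution $P_x$ on an arbitrary standard Borel space.

A policy, together with the known structure of the environment, is a known randomized program. Given its random seed and the outcomes so far, it either calls a mechanism $x$ and receives an independent draw from $P_x$, or halts with a return $R\in[0,1]$. We assume that it halts almost surely. One run is an *episode*, and the learner observes its calls and their outcomes. The problem is *single-visit* if no episode calls a mechanism twice.

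The following are examples.

- A time-inhomogeneous MDP with $S$ states, $A$ actions and horizon $H$ has one mechanism for the initial state and one for the reward and next state of each $(h,s,a)$. It is single-visit with $L=SAH+1$.
- A time-homogeneous MDP has $L=SA+1$, for any horizon or almost surely finite stopping rule.
- A factored MDP with known scopes has one mechanism for each factor and each value of its scope. Here $L$ can be exponentially smaller than $S$.

An *item* $e=(x,j)$ stands for the $j$-th call to $x$ within an episode. We write $e\in\tau$, and say that $\tau$ contains $e$, if the episode $\tau$ calls $x$ at least $j$ times.

**Multiple-policy evaluation problem setup.** We are given policies $\pi^1,\dots,\pi^K$ with values $V^k=\mathbb E_{\pi^k}[R]$, and $\epsilon,\delta\in(0,1/2]$. An algorithm solves the problem if its estimates satisfy $\max_k|\hat V^k-V^k|\le\epsilon$ with probability at least $1-\delta$. Its sample complexity is the largest number of episodes it uses.

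Let $d^k(e)=\mathbb P_{\pi^k}(e\in\tau)$. In a time-inhomogeneous MDP these are the usual visitation probabilities. For a distribution $\alpha$ on $[K]$, an *episode from $\alpha$* runs $\pi^k$ with $k\sim\alpha$, and $d^\alpha=\sum_k\alpha_kd^k$.

The function $j\mapsto d^\alpha(x,j)$ is nonincreasing and tends to zero. A union bound over the first item of each mechanism with $d^\alpha(e)\le\theta$ gives
$$\mathbb P_\alpha\big(\exists e\in\tau:\ d^\alpha(e)\le\theta\big)\le L\theta\qquad\text{for all }\theta>0.\tag{1}$$

## 4 Main Results and Algorithm

We first reduce the problem to evaluating a random policy. We then solve that problem by replay, refine the solution to exploit overlap, and state the resulting bounds. The proofs are in Appendix A.

### 4.1 Boosting an evaluator that may abstain

**Definition 4.1 (Evaluator).** An evaluator takes a distribution $\alpha$ on $[K]$, collects fresh episodes, and outputs for each $k$ either a number $v_k$ or the abstention symbol $v_k=\bot$.

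- It is *sound* if $\mathbb P(v_k\ne\bot,\ |v_k-V^k|>\epsilon)\le1/20$ for all $\alpha$ and $k$.
- It is *responsive* if $\sum_k\alpha_k\mathbb P(v_k=\bot)\le1/20$ for all $\alpha$.

> **Algorithm 1: Abstention-Guided Reweighting (AUGUR)**
>
> Set $T=\lceil10\ln(2K/\delta)\rceil$ and give every policy weight one.
>
> For $t=1,\dots,T$, run the evaluator with $\alpha$ proportional to the weights. Then double the weight of each $k$ with $v_k=\bot$.
>
> For each $k$, output the median of its numerical answers, or $0$ if there are none.

**Lemma 4.2.** With a sound and responsive evaluator, AUGUR solves the multiple-policy evaluation problem.

### 4.2 Replaying a random policy

Given a sequence of real episodes, the *tape* of an item $e$ lists the outcomes observed at $e$ in chronological order. To *replay* $r$ episodes of a policy, we run it $r$ times with fresh seeds and answer each request for $e$ with the next unread entry on the tape of $e$. Every policy starts reading at the beginning of the tapes. The replay *stalls at $e$* if it requests $e$ when that tape is exhausted.

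**Lemma 4.3.** A replay can be coupled with $r$ independent episodes of the replayed policy, called the *ideal episodes*, so that it follows them until it stalls. It stalls if and only if some item is contained in more ideal episodes than real episodes.

Bounding the stall probability takes care, because the replay depends on the same episodes that determine the tape lengths. We use a charging argument. For a fixed $\alpha$, a *band* is a nonempty set of the form
$$\{(x,j):\ 2^{-i-1}<d^\alpha(x,j)\le2^{-i}\},$$
where the mechanism $x$ and the integer $i\ge0$ are fixed.

**Lemma 4.4.** Run an infinite sequence of independent episodes from $\alpha$. Independently draw $k\sim\alpha$ and seeds for a replay of $r$ episodes of $\pi^k$. *Charge* real episode $t$ to a band if this replay, performed on the first $t-1$ real episodes, stalls at an item of that band. Then each band receives at most $2r$ charges in expectation.

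A single-visit problem has at most $L$ bands. In general there may be infinitely many, but for $r=1$ only $O(L\log\log L)$ of them matter. This is why the horizon drops out. Define
$$\lambda=\begin{cases}1&\text{for single-visit problems,}\\ \ln\ln(16L)&\text{otherwise,}\end{cases}\qquad M=\min\{K,\lambda L\}.$$

**Proposition 4.5.** There is a procedure $\mathrm{Replay}(\alpha,n)$ that uses $O(Mn)$ episodes of target policies and, for each $k$, either stalls or returns $n$ episodes. For each $k$ there are $n$ independent ideal episodes of $\pi^k$ that equal the output whenever there is no stall. Moreover,
$$\sum_k\alpha_k\,\mathbb P(\text{stall for }k)\le1/1000.$$

### 4.3 Coarse estimation and multilevel replay

We measure overlap by how well each mixture covers its own components.

**Definition 4.6 (Overlap coefficient).** The overlap coefficient $C$ is the smallest number $C\ge1$ such that, for all $\alpha$ and $t>0$,
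$$\mathbb P_{k\sim\alpha,\ \tau\sim\pi^k}\big(\exists e\in\tau:\ d^k(e)>t\,d^\alpha(e)\big)\le C/t.$$

Let $\Gamma=\sum_e\max_kd^k(e)$. In a time-inhomogeneous MDP, $\Gamma-1$ is the sum over the layers of the coverability coefficients of the target policies (Xie et al., 2023).

**Lemma 4.7.** We have $C\le\min\{K,L,\max\{1,\Gamma\}\}$. If $\rho\ge1$ and $d^k\le\rho\,d^{k'}$ for all $k,k'$, then $C\le\rho$.

The next lemma provides coarse estimates for all items at once, although there may be infinitely many.

**Lemma 4.8.** Take $n$ independent episodes of any policy or mixture with item probabilities $q(e)$, and let $Z(e)$ count those that contain $e$. For $\iota\ge2$, with probability at least $1-30L\exp(-\iota)$,
$$nq(e)/8-\iota\le Z(e)\le5nq(e)+\iota\qquad\text{for all items }e.\tag{2}$$

Algorithm 2 obtains only a small number $b$ of complete episodes per policy. It then replays many more episodes, restricted to items that are in good supply. Its parameters are
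$$J=\left\lceil\log_2\frac{200}\epsilon\right\rceil,\qquad \iota=\ln\big(6000L(J+1)\big),\qquad b=\left\lceil\frac{40J}\epsilon\sqrt{\frac{\iota L}M}\right\rceil,$$
$$n_j=2^jb,\qquad N=\left\lceil\frac{c_0J}{\epsilon^2}\left(C+\frac{\iota L}b\right)\right\rceil,$$
where $c_0$ is a universal constant. Any upper bound on $C$ may be used in its place.

> **Algorithm 2: Multilevel replay evaluator**
>
> *Data collection, shared by all policies.* Run $N$ episodes from $\alpha$, and let $Y(e)$ count those that contain $e$. Call $\mathrm{Replay}(\alpha,b)$ twice, independently. For each $j\in[J]$, collect a fresh dataset $\mathcal D_j$ of $N$ episodes from $\alpha$.
>
> *For each policy $k$:*
>
> 1. Let $Z(e)$ count the episodes in its first batch of $b$ that contain $e$. Let $G_0$ be the set of all items, and for $j\in[J]$ let
> $$G_j=\{e:\ 2000\cdot2^j(Z(e)+\iota)\le Y(e)\}.$$
> The *level* of a complete episode is the largest $j\le J$ such that all its items lie in $G_j$.
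> 2. Let sample $0$ be its second batch of $b$. For $j\in[J]$, form sample $j$ by replaying $n_j$ episodes on $\mathcal D_j$, cutting each one off just before it requests an item outside $G_j$.
> 3. Let $I_{ji}$ indicate that episode $i$ of sample $j$ is complete and has level $j$, and let $R_{ji}$ be its return. Set
> $$\hat V=\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}I_{ji}R_{ji},\qquad \hat\sigma^2=\sum_{j=0}^J\frac1{n_j^2}\sum_{i=1}^{n_j}I_{ji}.$$
> 4. Abstain if any replay for $k$ stalled or if $\hat\sigma^2>\epsilon^2/40$. Otherwise output $\hat V$.

**Proposition 4.9.** Algorithm 2 is sound for every value of $N$, and responsive for the stated value. It uses $O\big(J^2C/\epsilon^2+J\sqrt{\iota LM}/\epsilon\big)$ episodes.

The second term comes from a trade-off. Obtaining $b$ complete episodes per policy costs about $Mb$. They resolve visitation probabilities only down to $1/b$, which in effect adds $L/b$ to the overlap coefficient. Balancing $Mb$ against $L/(b\epsilon^2)$ gives $\sqrt{LM}/\epsilon$.

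### 4.4 Main results

**Theorem 4.10 (Worst case).** Any $K$ policies can be evaluated, executing only those policies, with
$$O\left(\frac{\min\{K,\lambda L\}}{\epsilon^2}\log\frac K\delta\right)$$
episodes.

**Theorem 4.11 (Overlap).** AUGUR with Algorithm 2 solves the problem, executing only target policies, with
$$O\left(\Big(\frac{J^2C}{\epsilon^2}+\frac{J\sqrt{\iota LM}}\epsilon\Big)\log\frac K\delta\right)=\tilde O\left(\frac C{\epsilon^2}+\frac{\sqrt{L\min\{K,L\}}}\epsilon\right)$$
episodes. If $C$ is unknown, the same bound is attained with probability at least $1-\delta$.

The lower bounds allow the learner to run arbitrary, adaptively chosen policies. The hard instances are single-visit tabular MDPs.

**Theorem 4.12 (Lower bounds).** Let $\epsilon\le1/80$ and $\delta\le1/10$.

(a) Solving all instances with $K$ policies and $L$ mechanisms requires $\Omega\big(\min\{K,L\}\log(K/\delta)/\epsilon^2\big)$ episodes.

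(b) Let $16\le C\le\min\{K,L\}$. Solving all such instances with overlap coefficient at most $C$ requires
$$\Omega\left(\min\left\{\frac K{\epsilon^2},\ \frac C{\epsilon^2}+\frac{\sqrt{L\min\{K,L\}}}{\epsilon\log^2L}\right\}\right)$$
episodes. If also $C\ge1+4\log_2\min\{K,L\}$, this holds for deterministic Markov policies with $\Gamma\le C$.

Together these theorems give the minimax rate stated in the abstract. The same formula holds with the summed coverability $\Gamma$ in place of $C$, once $\Gamma$ is at least logarithmic. There are three regimes.

| Size of the environment | Minimax number of episodes, up to logarithms |
|---|---|
| $L\le K$ | $C/\epsilon^2+L/\epsilon$ |
| $K\le L\le K/\epsilon^2$ | $C/\epsilon^2+\sqrt{KL}/\epsilon$ |
| $L\ge K/\epsilon^2$ | $K/\epsilon^2$ |

The last regime already occurs in simple MDPs. The proof gives an instance with two actions, deterministic transitions, horizon $O(\log K)$ and $O(K\log K/\epsilon^2)$ states per layer. Its coverability is at most $4$ in every layer, yet it requires $\Omega(K/\epsilon^2)$ episodes.

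**Corollary 4.13 (Tabular MDPs).** Let $\epsilon\le1/80$, $\delta\le1/10$, $A\ge2$, $S\ge c\log(2K)$ and $H\ge c\log S$, for a universal constant $c$. The minimax sample complexity over time-inhomogeneous MDPs is
$$\Theta\left(\frac{\min\{K,SAH\}}{\epsilon^2}\log\frac K\delta\right).$$
Over time-homogeneous MDPs, the same holds with $SA$ in place of $SAH$, up to a factor $\log\log(SA)$.

## 5 Discussions

### 5.1 Comparison with existing results

Chen et al. (2025) use per-step rewards in $[0,1]$, so we replace $\epsilon$ by $\epsilon/H$ and $L$ by $SAH+1$. Let
$$C_h=\min_{\alpha}\max_k\sum_{s,a}\frac{d_h^k(s,a)^2}{d_h^\alpha(s,a)}.$$
Including its first phase, the bound stated for CAESAR is the first expression below. Theorem 4.11 gives the second.
$$\tilde O\left(\frac{H^4\sum_hC_h}{\epsilon^2}+\frac{KSA}\epsilon\right),\qquad\qquad \tilde O\left(\frac{H^2C}{\epsilon^2}+\frac{H\sqrt{SAH\min\{K,SAH\}}}\epsilon\right).$$
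Our additive term is at most $\tilde O(SAH^2/\epsilon)$, so it is only logarithmic in $K$. The factor $H^2$ in our leading term comes from the range of the return alone.

Neither coefficient dominates the other. For identical policies, $C=1$ while $\sum_hC_h=H$. On the other hand, $C_h$ can be much smaller than $C$ when one target policy frequently visits what the others visit rarely.

### 5.2 Near-optimal policy identification

Evaluating to accuracy $\epsilon/2$ identifies an $\epsilon$-optimal member of the class. Since AUGUR executes only the policies it is evaluating, eliminating poor policies in phases also controls regret.

**Corollary 5.1.** For every $N\ge2$, there is an algorithm that executes target policies $k_1,\dots,k_N$ and, with probability at least $1-\delta$, satisfies
$$\sum_{t=1}^N\big(\max_kV^k-V^{k_t}\big)=O\left(\sqrt{\min\{K,\lambda L\}\,N\log\frac{K\log(2N)}\delta}\right).$$

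In a time-homogeneous MDP this is about $\sqrt{SAN\log K}$. It holds for any horizon and any trajectory-level return, and the class need not contain an optimal policy. The proof is in Appendix C.

### 5.3 Linear MDPs

Lemma 4.2 does not use the finiteness of $L$. Consider an MDP with horizon $H$, arbitrary state and action spaces, and a fixed initial state. Rewards are nonnegative and sum to at most one from any state and step. The MDP is *linear* if there are known features $\phi_h(s,a)\in\mathbb R^D$ such that, for every bounded measurable $f$, the mean of $r_h+f(s_{h+1})$ given $(s_h,a_h)$ is linear in $\phi_h(s_h,a_h)$.

**Theorem 5.2.** In a linear MDP, any $K$ Markov policies can be evaluated, executing only those policies, with
$$O\left(\Big(\frac{DH^2}{\epsilon^2}+\frac{DH^3}\epsilon\Big)\log\frac K\delta\right)$$
episodes. For $D\ge2$, $\epsilon\le1/80$ and $\delta\le1/10$, $\Omega(\min\{K,D\}\log(K/\delta)/\epsilon^2)$ episodes are necessary, already for $H=2$.

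The upper bound has no term that is superlinear in $D$, and it needs no norm or reachability assumption. The experimental design approach of Wagenmaker and Jamieson (2022) has an instance-dependent leading term, but it assumes reachability and has lower-order terms polynomial in $D$. The proof is in Appendix B.

## 6 Conclusion and Future Work

We have determined the minimax cost of multiple-policy evaluation, with and without overlap. The cost is governed by the number of unknown distributions, and the length of an episode plays no further role.

Several questions remain.

- We do not know whether the factor $\log\log L$ is necessary.
- The hard instances for the $1/\epsilon$ terms have two actions. A finer rate that separates states from actions may exist.
- We have not determined the optimal power of $H$ in Theorem 5.2.
- AUGUR replays every policy, so its running time is linear in $K$. Exponentially large classes would need an implicit implementation.

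## A Proof of theorems and lemmas in Section 4

### A.1 Proof of Lemma 4.2

Let $a_t(k)$ count the abstentions on $k$ in the first $t$ rounds, and let $w_t(k)$ count its numerical answers with error above $\epsilon$.

In round $t$, the total weight $\sum_k2^{a_{t-1}(k)}$ is multiplied by $1+\sum_k\alpha_k\mathbf 1\{v_k=\bot\}$. Responsiveness therefore gives $\mathbb E\sum_k2^{a_T(k)}\le K\,1.05^T$. Soundness, applied conditionally in each round, gives $\mathbb E\,2^{w_T(k)}\le1.05^T$ for each $k$.

By Markov's inequality, the probability that some $k$ has $a_T(k)\ge T/2$ or $w_T(k)\ge T/4$ is at most
$$2K\big(1.05/2^{1/4}\big)^T\le2K\exp(-T/10)\le\delta.$$
Otherwise each policy has more than $T/2$ numerical answers, and fewer than $T/4$ of them are wrong. Their median is within $\epsilon$ of $V^k$. ∎

### A.2 Proof of Lemma 4.3

Draw independent variables $U(e,i)\sim P_x$ for all items $e=(x,j)$ and all $i\ge1$. Generate the real episodes by answering their $i$-th request for $e$ with $U(e,i)$. Each request depends only on seeds and entries already read, and it is answered by an unread entry. Hence the real episodes have the correct joint law.

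Generate the ideal episodes in the same way from the same array, using the replay's seeds and starting again at $i=1$. By the same argument, they are $r$ independent episodes of the replayed policy.

The tape of $e$ is the prefix of $U(e,\cdot)$ whose length is the number of real episodes containing $e$. Both claims follow. ∎

### A.3 Proof of Lemma 4.4

Fix a band $B$. It is a finite interval of items of one mechanism, from $e_{\rm first}$ to $e_{\rm last}$. Let $Z$ count the ideal episodes containing $e_{\rm first}$. Since $k\sim\alpha$, we have $\mathbb EZ=r\,d^\alpha(e_{\rm first})$.

Let $F_t$ be the event that episode $t$ is charged to $B$. On $F_t$ the replay stalls at some $e\in B$. At most $Z$ ideal episodes contain $e$, so fewer than $Z$ of the first $t-1$ real episodes contain $e$. Every episode containing $e_{\rm last}$ contains $e$, so fewer than $Z$ of them contain $e_{\rm last}$. Consequently,
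$$\sum_t\mathbf 1\{F_t\}\,\mathbf 1\{\text{real episode }t\text{ contains }e_{\rm last}\}\le Z.$$

The event $F_t$ is determined by $k$, the replay's seeds and the first $t-1$ real episodes. It is therefore independent of real episode $t$. Taking expectations gives
$$d^\alpha(e_{\rm last})\sum_t\mathbb P(F_t)\le r\,d^\alpha(e_{\rm first})\le2r\,d^\alpha(e_{\rm last}).\qquad∎$$

### A.4 Proof of Proposition 4.5

If $K\le\lambda L$, run each policy $n$ times. Otherwise we use replay, and Lemma 4.3 supplies the ideal episodes.

Let $k\sim\alpha$. A replay that stalls on $m$ real episodes also stalls on every shorter prefix. Almost surely it requests no item with $d^\alpha(e)=0$. So in this event all $m$ episodes are charged.

**Single-visit problems.** Collect $m=2000nL$ episodes from $\alpha$ and replay $n$ episodes of each policy. There are at most $L$ bands. By Lemma 4.4 and Markov's inequality, the stall probability is at most $2nL/m=1/1000$.

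**General problems.** Regard $n$ consecutive runs of $\pi^k$ as one episode of a new program. The new programs use the same $L$ mechanisms, and each of their episodes costs $n$ original episodes. It thus suffices to treat $n=1$. Set
$$m_0=3000L,\qquad\theta_0=\frac1{m_0},\qquad\theta_1=\frac{\ln m_0}{m_0},\qquad\kappa=2+\log_2\ln m_0,$$
and collect $m=m_0+\lceil6000L\kappa\rceil=O(\lambda L)$ episodes from $\alpha$. Consider two events.

- The ideal episode contains an item with $d^\alpha(e)\le\theta_0$. By (1), this has probability at most $1/3000$.
- Some item with $d^\alpha(e)\ge\theta_1$ is in none of the first $m_0$ real episodes. It suffices to check the last such item of each mechanism, so this has probability at most $L\exp(-m_0\theta_1)=1/3000$.

Suppose neither occurs and the replay stalls. For each $t\in(m_0,m]$, the replay on the first $t-1$ episodes then stalls at an item with $\theta_0<d^\alpha(e)<\theta_1$. At most $L\kappa$ bands contain such items. By Lemma 4.4, they receive at least $m-m_0$ charges with probability at most $2L\kappa/(m-m_0)\le1/3000$.

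The three probabilities sum to at most $1/1000$. ∎

### A.5 Proof of Lemma 4.7

Suppose $d^k(e)>t\,d^\alpha(e)$. Each bound follows from one consequence of this inequality.

- It implies $\alpha_k<1/t$, which has probability at most $K/t$.
- It implies $d^\alpha(e)<1/t$. By (1), an episode from $\alpha$ contains such an item with probability at most $L/t$.
- It implies $d^\alpha(e)<\max_{k'}d^{k'}(e)/t$. A union bound over these items gives probability at most $\Gamma/t$.

Under the last hypothesis, $d^k\le\rho\,d^\alpha$, so the event is empty for $t\ge\rho$. ∎

### A.6 Proof of Lemma 4.8

Write $\nu(e)=nq(e)$ and $t=\iota-2$. For a binomial variable $Z$ with mean $\nu$, Markov's inequality applied to $\exp(\pm Z)$ gives
$$\mathbb P(Z\ge u)\le\exp(2\nu-u),\qquad\mathbb P(Z\le u)\le\exp(u-\nu/2).$$

Fix a mechanism $x$. Both $\nu(x,j)$ and $Z(x,j)$ are nonincreasing in $j$. For $i\ge0$, consider the items of $x$ with $\nu(e)\in[2^i,2^{i+1})$. Apply the upper tail bound to the first of them and the lower tail bound to the last. All of them satisfy
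$$2^i/4-t<Z(e)<5\cdot2^i+t,$$
and hence (2), except with probability $\exp(-t)\big(\exp(-2^i)+\exp(-2^i/4)\big)$.

For items with $\nu(e)<1$, the lower bound in (2) is trivial. The upper bound follows from the first such item, except with probability $\exp(-t)$.

Summing over $i$ and $x$ bounds the failure probability by $4L\exp(-t)\le30L\exp(-\iota)$. ∎

### A.7 Proof of Proposition 4.9

Since $M\le\lambda L\le\iota L$, we have $b\ge40/\epsilon$ and $n_J\ge8000/\epsilon^2$. The number of episodes is $(J+1)N+O(Mb)$, which gives the stated cost.

We analyze the version of the algorithm in which every replay is replaced by its ideal episodes. A policy with a cut-off rule is itself a program, so Lemma 4.3 applies to it. The two versions agree on $k$ unless a replay stalls, in which case the actual algorithm abstains.

**Soundness.** Fix $k$ and condition on $Y$ and $Z$. The sets $G_0\supseteq\dots\supseteq G_J$ are then fixed, and all episodes in the $J+1$ samples are independent. Let $p_j$ be the probability that a complete episode of $\pi^k$ has level $j$, and let $\sigma^2=\sum_jp_j/n_j$.

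An episode of level $j$ is never cut off in sample $j$, and the levels partition the episodes. Hence
$$\mathbb E\hat V=V^k,\qquad\operatorname{Var}\hat V\le\sigma^2,\qquad\mathbb E\hat\sigma^2=\sigma^2,\qquad\operatorname{Var}\hat\sigma^2\le\sum_j\frac{p_j}{n_j^3}\le\frac{\sigma^2}{b^2}.$$

If $\sigma^2\le\epsilon^2/20$, Chebyshev's inequality gives $\mathbb P(|\hat V-V^k|>\epsilon)\le1/20$. Otherwise a numerical answer requires $\hat\sigma^2\le\sigma^2/2$. This has probability at most $4/(b^2\sigma^2)\le80/(b\epsilon)^2\le1/20$.

**Responsiveness.** Let $k\sim\alpha$. The two calls to Replay stall with total probability at most $2/1000$.

Apply Lemma 4.8 to $Y$, to $Z$, to each $\mathcal D_j$, and, conditionally on $Y$ and $Z$, to each ideal sample $j\in[J]$. All $2J+2$ conclusions hold except with probability $1/100$.

On this event no replay on $\mathcal D_j$ stalls. Such a replay requests only items $e\in G_j$, and the number of ideal episodes containing $e$ is at most
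$$5n_jd^k(e)+\iota\le41\cdot2^j(Z(e)+\iota).$$
The number of real episodes containing $e$ is at least
$$Nd^\alpha(e)/8-\iota\ \ge\ Y(e)/40-2\iota\ \ge\ 48\cdot2^j(Z(e)+\iota).$$

It remains to bound $\hat\sigma^2$. Let $\mathcal E$ be the event that (2) holds for $Y$ and $Z$. On $\mathcal E$, if $j<J$ and $e\notin G_{j+1}$, then
$$Nd^\alpha(e)/8-\iota\le Y(e)<2000\cdot2^{j+1}\big(5b\,d^k(e)+2\iota\big).$$
With $c_1=4\cdot10^5$, this implies $Nd^\alpha(e)<c_1n_j\max\{d^k(e),\iota/b\}$. That is,
$$d^k(e)>\frac N{c_1n_j}\,d^\alpha(e)\qquad\text{or}\qquad d^\alpha(e)<\frac{c_1n_j\iota}{bN}.\tag{3}$$

On $\mathcal E$, every episode of level $j<J$ thus contains an item satisfying (3). Condition (3) does not involve the data. Definition 4.6 and (1) give
$$\mathbb E[p_j\mathbf 1_{\mathcal E}]\le\frac{c_1n_j}N\Big(C+\frac{\iota L}b\Big).$$
With $c_0=8000c_1$, we obtain
$$\mathbb E[\hat\sigma^2\mathbf 1_{\mathcal E}]\le\frac{c_1J}N\Big(C+\frac{\iota L}b\Big)+\frac1{n_J}\le\frac{\epsilon^2}{4000}.$$
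By Markov's inequality, $\mathbb P(\mathcal E,\ \hat\sigma^2>\epsilon^2/40)\le1/100$. The total abstention probability is at most $0.022<1/20$. ∎

### A.8 Proof of Theorems 4.10 and 4.11

For Theorem 4.10, let the evaluator call $\mathrm{Replay}(\alpha,\lceil5/\epsilon^2\rceil)$. It abstains after a stall and otherwise outputs the average return. The ideal average has variance at most $\epsilon^2/20$, so the evaluator is sound. It is responsive by Proposition 4.5. Lemma 4.2 completes the proof.

For known $C$, Theorem 4.11 follows from Lemma 4.2 and Proposition 4.9.

For unknown $C$, start from the guess $\hat C=\max\{1,\iota L/b\}$ and run AUGUR with confidence parameter $\delta/(2K)$. Accept the result if every policy has fewer than $T/2$ abstentions. Otherwise double $\hat C$ and repeat.

Since $C\le K$, the first guess with $\hat C\ge C$ comes within $2K$ runs. Soundness holds for every guess. By the bounds in Section A.1, with probability at least $1-\delta$ we accept no later than that run and the accepted answer is correct.

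Finally, $Mb=O(J^2\iota L/(b\epsilon^2))$, so a run costs $O(J^2\hat C\epsilon^{-2}\log(K/\delta))$. Summing the geometric series gives the stated bound. ∎

### A.9 Proof of Theorem 4.12(a) and Corollary 4.13

We use a packing of nearly uniform transition distributions, as in Jin et al. (2020).

Let $m=\min\{K,L\}$, $Q=\lfloor K/m\rfloor$, $\gamma=10\epsilon$ and $s=\lceil16\ln(2Q)\rceil$. By Hoeffding's inequality, there are $v^1,\dots,v^Q\in\{\pm1\}^s$ with pairwise inner products at most $s/2$. Put $v^0=0$.

An instance is indexed by $\theta\in\{0,\dots,Q\}^m$. The agent chooses one of $m$ arms. Arm $i$ leads to the state $(u,z)\in[s]\times\{\pm1\}$ with probability $(1+\gamma zv_u^{\theta_i})/(2s)$. There, one action pays $1$ and the other pays $0$. The arms are the only mechanisms.

For $p\in[Q]$, policy $(i,p)$ chooses arm $i$ and takes the paying action exactly when $z=v_u^p$. There are $mQ\in[K/2,K]$ such policies, and we add duplicates to reach $K$. The value of $(i,p)$ is
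$$\frac12+\frac{\gamma\langle v^p,v^{\theta_i}\rangle}{2s}.$$
This equals $1/2+\gamma/2$ if $p=\theta_i$ and is at most $1/2+\gamma/4$ otherwise. Since $\gamma/4>2\epsilon$, a correct algorithm yields $\hat\theta$ with $\mathbb P_\theta(\hat\theta=\theta)\ge1-\delta$.

Any two of the arm distributions have KL divergence at most their $\chi^2$ divergence, which is at most $8\gamma^2$. Let $N_i$ count the pulls of arm $i$, and let $\theta'$ differ from $\theta$ only in coordinate $i$. The chain rule and data processing give
$$8\gamma^2\,\mathbb E_\theta N_i\ge(1-\delta)\ln\frac1{\mathbb P_{\theta'}(\hat\theta=\theta)}-\ln2.$$

Choose $\theta$, $i$ and the new value $\theta'_i\ne\theta_i$ uniformly. Given $\theta'$, the vector $\theta$ is uniform over its $mQ$ neighbours. So the average of $\mathbb P_{\theta'}(\hat\theta=\theta)$ is at most $\delta/(mQ)$. If the algorithm uses at most $N$ episodes, Jensen's inequality gives
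$$\frac{8\gamma^2N}m\ge(1-\delta)\ln\frac{mQ}\delta-\ln2\ge\frac12\ln\frac K{2\delta}.$$
This proves part (a).

For Corollary 4.13, the upper bounds are Theorem 4.10. For the lower bounds, reserve $2s$ states for the outcomes. Place the arms at the actions of the $\Omega(S)$ leaves of a deterministic binary tree, which gives $\Omega(SA)$ arms. In the time-inhomogeneous case, add a waiting state before the root, as in Domingues et al. (2021). The agent can then reach the leaves at any of $\Omega(H)$ steps, which gives $\Omega(SAH)$ arms. Each episode pulls at most one arm, so the argument above applies. ∎

### A.10 Proof of Theorem 4.12(b)

The construction of Section A.9 with $m=\lfloor C\rfloor$ and $Q=1$ has $\Gamma=m$. It gives the lower bound $\Omega(C/\epsilon^2)$. For the remaining terms we hide a small bias in products of signs along paths.

**Construction.** Fix an integer $\ell\ge1$ and $\eta\in[10\epsilon,1/2]$. Set
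$$q=\frac{10\epsilon}\eta,\qquad n=\frac{2^\ell}{100\eta^2},\qquad W=\left\lceil\frac{1000(\ell+1)2^\ell}{\eta^2}\right\rceil.$$
Take a graph with layers $0,\dots,\ell$, each a copy of $[W]$. For $h\in[\ell]$ and $a\in\{0,1\}$, let $\sigma_{h,a}$ be a permutation of $[W]$. Vertex $v$ of layer $h-1$ has an edge labelled $a$ to $\sigma_{h,a}(v)$, and this edge carries a sign.

A state of the MDP is a vertex together with a sign $z$. With probability $1-q$, an episode ends at once with return $0$. Otherwise it *enters* at a uniform vertex of layer $0$ with $z=+1$. Action $a$ follows the edge labelled $a$ and multiplies $z$ by the sign of that edge. The return is $1$ if $z=+1$ in layer $\ell$, and $0$ otherwise.

The target policies are the $2^\ell$ action sequences $w\in\{0,1\}^\ell$. Under each of them, the vertex in every layer is uniform given entry. So each of the $4W\ell$ state-action pairs has visitation probability at most $q/W$. There are $1+4W\ell$ mechanisms, and $\Gamma\le1+4\ell$.

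The $W$ paths labelled $w$ are vertex-disjoint. Let $\chi_{w,v}$ be the product of the signs on the one that starts at $v$, and let $\bar\chi_w$ be the average over $v$. Then
$$V^w=q(1+\bar\chi_w)/2.$$

Under $\mathbb P_0$, all permutations and signs are independent and uniform. Let $\mathbb P_w$ have density $\prod_v(1+\eta\chi_{w,v})$ with respect to $\mathbb P_0$. The variables $\chi_{w,v}$, $v\in[W]$, are independent with mean $0$ under $\mathbb P_0$ and mean $\eta$ under $\mathbb P_w$.

An edge is *revealed* once an episode has traversed it. A path from layer $0$ to layer $\ell$ is *complete* if all its edges are revealed, possibly by different episodes.

**Lemma A.1.** For any algorithm with at most $n$ entering episodes, the expected number of complete paths under $\mathbb P_0$ is at most $2n$.

*Proof.* Number the entering episodes in order. The *owner* of a vertex is the first episode to visit it. An episode makes a *fresh landing* in layer $h$ if $h=0$ or it arrives along a previously unrevealed edge. Given the past, the vertex of a fresh landing is uniform on a set of at least $W-n\ge W/2$ vertices.

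A *collision* $(t,t',h)$ is a fresh landing of episode $t$ in layer $h$ on a vertex owned by $t'<t$. Episode $t'$ owns at most one vertex per layer, so this event has conditional probability at most $2/W$. Distinct collisions with the same $(t,h)$ exclude each other. By the chain rule, any $y$ specified collisions all occur with probability at most $(2/W)^y$.

View the collisions as edges of a multigraph on the episodes, and let $y(t)$ be the number of edges in the component of $t$. We make two observations.

First, every visitor of a vertex is in the same component as its owner. This follows by induction on time. A fresh landing on an owned vertex is a collision. If instead an episode follows a revealed edge from $u$ to $v$, then an earlier episode visited both vertices, so their owners are already connected.

Second, call a vertex *branching* if both of its outgoing edges are revealed. Consider the episode that revealed the second edge, and its last fresh landing at or before this vertex. That landing was at the branching vertex itself, or was followed by an already revealed edge. In both cases it was a collision. Revealing the second edge produces a new fresh landing, so distinct branching vertices correspond to distinct collisions.

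Therefore the revealed paths from the initial vertex of episode $t$ meet at most $y(t)$ branching vertices in total. At most $2^{y(t)}$ complete paths start there, and the number of complete paths is at most $\sum_t2^{y(t)}$.

The multigraph of all possible collisions has degree at most $\Delta=n(\ell+1)$. It has at most $(4\Delta)^y$ connected subgraphs with $y$ edges that contain $t$. Indeed, a depth-first traversal crosses each edge once in each direction, and is specified by its pattern of $2y$ forward and backward moves and its $y$ forward edges. Since $W\ge32\Delta$,
$$\mathbb E_0\,2^{y(t)}\le\sum_{y\ge0}2^y(4\Delta)^y(2/W)^y\le2.$$
Summing over $t$ proves the lemma. ∎

**Indistinguishability.** Suppose a correct algorithm uses at most $n/(10q)$ episodes. Stop it as soon as the number of entering episodes would exceed $n$. By Markov's inequality, this happens with probability at most $1/10$ on every instance.

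Let $Z_w$ count the complete paths labelled $w$. By Lemma A.1, some $w$ has $\mathbb E_0Z_w\le2n/2^\ell$. Fix this $w$.

Under $\mathbb P_0$, given the permutations and the transcript, the unrevealed signs are independent and uniform. The likelihood ratio of $\mathbb P_w$ to $\mathbb P_0$ on these observations is therefore
$$\prod_{v:\ \text{the }w\text{-path from }v\text{ is complete}}(1+\eta\chi_{w,v}).$$
Revealing an edge completes at most one $w$-path. When it does, that path's product is a fair sign under $\mathbb P_0$, given the permutations and the past. Hence the KL divergence from $\mathbb P_0$ to $\mathbb P_w$ on these observations is
$$\mathbb E_0Z_w\cdot\tfrac12\ln\frac1{1-\eta^2}\le\eta^2\,\mathbb E_0Z_w\le\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $1/10$.

By Chebyshev's inequality, $\bar\chi_w\le\eta/4$ under $\mathbb P_0$ and $\bar\chi_w\ge3\eta/4$ under $\mathbb P_w$, each except with probability $16/(W\eta^2)<1/100$. The corresponding values of $V^w$ differ by at least $q\eta/4>2\epsilon$. Thresholding $\hat V^w$ thus distinguishes the two laws, with error at most $\delta+1/10+1/100\le0.21$ under each. This contradicts the total variation bound.

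Every correct algorithm therefore needs more than
$$\frac n{10q}=\frac{2^\ell}{10^4\,\eta\,\epsilon}\tag{4}$$
episodes. The argument for (4) used only $\epsilon\le1/20$.

**Choice of parameters.** If $L$ is below a universal constant, the claimed bound follows from $\Omega(C/\epsilon^2)$. Otherwise put $\Lambda=\log_2L$. Let $\ell\ge1$ be the largest integer with $2^\ell\le\min\{K,\ L/(4\cdot10^4\Lambda^2)\}$, and let
$$\eta=\max\big\{10\epsilon,\ 100\Lambda\sqrt{2^\ell/L}\big\}\le1/2.$$
The number of mechanisms is $1+4W\ell\le10^4\ell^22^\ell/\eta^2\le L$. Also $\Gamma\le1+4\log_2\min\{K,L\}$. Since $2^\ell=\Omega(\min\{K,L/\Lambda^2\})$, the bound (4) is
$$\Omega\left(\min\left\{\frac{2^\ell}{\epsilon^2},\ \frac{\sqrt{2^\ell L}}{\Lambda\epsilon}\right\}\right)=\Omega\left(\min\left\{\frac K{\epsilon^2},\ \frac{\sqrt{L\min\{K,L\}}}{\Lambda^2\epsilon}\right\}\right).$$
Together with $\Omega(C/\epsilon^2)$, this proves the statement for deterministic Markov policies.

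**Overlap at most 16.** Modify the construction as follows. The initial sign is $+1$ with probability $3/4$, and a final action lets the agent decline the reward. With probability $1/2$, target policy $w$ follows $w$ and accepts the reward. Otherwise it acts uniformly at random and declines it.

Every state-action mechanism now has visitation probability in $[q/(16W),q/W]$ under every target policy. By Lemma 4.7, the overlap coefficient is at most $16$.

The values become $V^w=q(1+\bar\chi_w/2)/4$, so their differences shrink by a factor of four. Lemma A.1 and the likelihood ratio are unchanged. Repeating the argument with $4\epsilon\le1/20$ in place of $\epsilon$ completes the proof. ∎

## B Evaluation in linear MDPs

We prove Theorem 5.2. For the lower bound, use Section A.9 with $m=\min\{K,D\}$ arms. That instance is a linear MDP with $H=2$ and features that are one-hot in the action.

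For the upper bound, we construct an evaluator and apply Lemma 4.2. It is a truncated form of fitted Q-evaluation (Duan et al., 2020) that checks its own variance.

**Data.** For each $h$, run $N$ fresh episodes from $\alpha$ and keep only their step-$h$ transitions. Denote the features, rewards and next states by $\phi_{h,i},r_{h,i},s'_{h,i}$. Let $\Sigma_h=\sum_i\phi_{h,i}\phi_{h,i}^\top$. Put $\|v\|_h^2=v^\top\Sigma_h^+v$ on the range of $\Sigma_h$, and $\|v\|_h=\infty$ elsewhere.

For the step-$h$ feature $\phi$ of a fresh episode from $\alpha$,
$$\mathbb E\min\{1,\|\phi\|_h^2\}\le2D/N.\tag{5}$$
This is the standard exchangeability bound for leverage scores (Cohen et al., 2015). The leverage of $\phi$ among the $N+1$ vectors is $\|\phi\|_h^2/(1+\|\phi\|_h^2)$, read as $1$ when the norm is infinite. The leverages are exchangeable and sum to at most $D$, and $\min\{1,u\}\le2u/(1+u)$.

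**Evaluator.** Let $G_h=\{(s,a):\|\phi_h(s,a)\|_h^2\le1/(2H)\}$. Fix a target policy $\pi$, and stop it at the first step $h$ at which it chooses a pair outside $G_h$. Let $p$ be the probability of stopping and $\bar V$ the value of the stopped policy. Then $0\le V^\pi-\bar V\le p$. Define
$$\psi_h(s)=\mathbb E_{a\sim\pi_h(s)}\big[\phi_h(s,a)\mathbf 1\{(s,a)\in G_h\}\big],\qquad x_h(s)=\mathbb P_{a\sim\pi_h(s)}\big((s,a)\notin G_h\big),$$
with $\psi_{H+1}=0$ and $x_{H+1}=0$. Starting from $u_1=\psi_1(s_1)$, compute
$$w_{h,i}=u_h^\top\Sigma_h^+\phi_{h,i},\qquad u_{h+1}=\sum_iw_{h,i}\psi_{h+1}(s'_{h,i}).$$
Each $u_h$ lies in the range of $\Sigma_h$. Hence $\sum_iw_{h,i}\phi_{h,i}=u_h$ and $\sum_iw_{h,i}^2=\|u_h\|_h^2$. Set
$$\hat V=\sum_{h,i}w_{h,i}r_{h,i},\qquad\hat p=x_1(s_1)+\sum_{h,i}w_{h,i}x_{h+1}(s'_{h,i}),\qquad U=\sum_h\|u_h\|_h^2.$$
Abstain if $U>\epsilon^2/100$ or $\hat p>\epsilon/3$. Otherwise output $\hat V$.

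**Error identity.** Condition on all sampled state-action pairs. This fixes the sets $G_h$. The outcomes $(r_{h,i},s'_{h,i})$ are then independent, because each comes from a separate episode. The weights $w_{h,i}$ depend only on outcomes at steps before $h$.

Let $c_h$ be bounded functions of the state with $c_{H+1}=0$, and let $y$ be either the reward or zero. Starting from $f_{H+1}=0$, use linearity to define
$$\phi_h(s,a)^\top\theta_h=\mathbb E[y+f_{h+1}(s')\mid s,a],\qquad f_h=c_h+\psi_h^\top\theta_h.$$
Thus $f_h$ is the expected sum of the $c$ and $y$ terms collected by the stopped policy from step $h$ onward.

The variables $\zeta_{h,i}=y_{h,i}+f_{h+1}(s'_{h,i})-\phi_{h,i}^\top\theta_h$ are independent and centered. We have
$$u_h^\top\theta_h=\sum_iw_{h,i}\phi_{h,i}^\top\theta_h=\sum_iw_{h,i}\big(y_{h,i}+c_{h+1}(s'_{h,i})-\zeta_{h,i}\big)+u_{h+1}^\top\theta_{h+1}.$$
Telescoping gives
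$$c_1(s_1)+\sum_{h,i}w_{h,i}\big(y_{h,i}+c_{h+1}(s'_{h,i})\big)=f_1(s_1)+\sum_{h,i}w_{h,i}\zeta_{h,i}.\tag{6}$$

**Soundness.** Apply (6) with $(c,y)=(0,r)$ and with $(c,y)=(x,0)$. In both cases $y+f_{h+1}\in[0,1]$. So $\hat V-\bar V$ and $\hat p-p$ are martingale sums over $h$, whose $h$-th terms have conditional variance at most $\|u_h\|_h^2/4$.

Stop these martingales just before the running sum of $\|u_h\|_h^2$ would exceed $\epsilon^2/100$. This rule is predictable. By Chebyshev's inequality, the probability that $U\le\epsilon^2/100$ and one of the two errors exceeds $\epsilon/3$ is at most $2\cdot9/400<1/20$.

Outside this event, any numerical answer has $p\le2\epsilon/3$, and so $|\hat V-V^\pi|\le\epsilon$.

**Responsiveness.** Fix $h$. Apply (6) coordinatewise with $y=0$, $c_h=\psi_h$, and $c_g=0$ for $g\ne h$. The left side is $u_h$, and $f_1(s_1)$ is
$$\bar u_h=\mathbb E_\pi\big[\phi_h(s_h,a_h)\mathbf 1\{\text{not stopped at steps }1,\dots,h\}\big].$$
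By convexity, every value of every $f_g$ has squared $\|\cdot\|_h$-norm at most $1/(2H)$. The noise terms vanish at steps $g\ge h$. Orthogonality of the martingale increments gives
$$\mathbb E\|u_h\|_h^2\le\|\bar u_h\|_h^2+\frac1{2H}\sum_{g<h}\mathbb E\|u_g\|_g^2.$$
Summing over $h$ yields $\mathbb EU\le2\sum_h\|\bar u_h\|_h^2$. By Jensen's and Markov's inequalities,
$$\|\bar u_h\|_h^2\le\mathbb E_\pi\min\{1,\|\phi_h\|_h^2\},\qquad p\le2H\sum_h\mathbb E_\pi\min\{1,\|\phi_h\|_h^2\}.$$

Now average over the sampled pairs and over $\pi=\pi^k$ with $k\sim\alpha$. By (5),
$$\mathbb EU\le\frac{4DH}N,\qquad\mathbb Ep\le\frac{4DH^2}N,\qquad\mathbb E(\hat p-p)^2\le\frac{\mathbb EU}4\le\frac{DH}N.$$
Abstention requires $U>\epsilon^2/100$, or $p>\epsilon/6$, or $|\hat p-p|>\epsilon/6$. Its probability is therefore at most
$$\frac{436DH}{N\epsilon^2}+\frac{24DH^2}{N\epsilon}.$$
This is below $1/20$ for some $N=O(DH/\epsilon^2+DH^2/\epsilon)$. The evaluator uses $HN$ episodes, and Lemma 4.2 completes the proof. ∎

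## C Policy identification and regret

We prove Corollary 5.1. In phase $i=1,2,\dots$, apply Theorem 4.10 to the surviving policies, with accuracy $\epsilon_i=2^{-i}$ and confidence parameter $\delta/(2i^2)$. Remove each policy whose estimate is more than $2\epsilon_i$ below the largest. Stop after $N$ episodes in total.

With probability at least $1-\delta$, all phases are accurate. A best policy then always survives, and every policy executed in phase $i$ is within $8\epsilon_i$ of the best.

Each phase $i\le\log_2N$ uses at most $4^iB$ episodes, where $1\le B=O(M\log(K\log(2N)/\delta))$. For any integer $0\le i_0\le\log_2N$, the regret is therefore at most
$$\sum_{i\le i_0}8\cdot2^iB+8\cdot2^{-i_0}N.$$
If $N\ge B$, choose $2^{i_0}$ within a factor of two of $\sqrt{N/B}$ to obtain $O(\sqrt{BN})$. If $N<B$, the regret is at most $N\le\sqrt{BN}$. ∎
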